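# A strongly polynomial algorithm for the circulation problem with nonlinear tariffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the circulation problem with tariffs, the cost of an arc is replaced by an arbitrary increasing bijection of the real line, which converts the price at its tail into a delivered price at its head. We show that, for any finite real flow bounds that admit a circulation, an exact equilibrium of flows and prices can be computed by a number of operations polynomial in the size of the graph. An evaluation of a tariff or of its inverse counts as one operation. The algorithm generates a polynomially long list of candidate prices for each node, and then chooses among them by node-wise maximum mean cuts. In the same model, it finds the minimum competitive prices of a transportation market with arbitrary supplies and demands, when each utility is a decreasing bijection of the price.

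*Keywords:* network flow; equilibrium circulation; dual algorithm; strongly polynomial algorithm

## 1. Introduction

Consider a directed graph $G=(N,A)$, possibly with parallel arcs, and finite real bounds $l_a\le u_a$, $a\in A$. A *feasible circulation* is a vector $x$ satisfying

$$\sum_{a\text{ leaves }i}x_a=\sum_{a\text{ enters }i}x_a,\quad i\in N,\qquad\qquad l_a\le x_a\le u_a,\quad a\in A. \tag{1.1}$$

Each arc $a=(i,j)$ has a *tariff* $g_a$, a strictly increasing function from $\mathbb R$ onto $\mathbb R$. A unit bought at $i$ for the price $t$ costs $g_a(t)$ when delivered at $j$. A feasible circulation $x$ and a price vector $p$ form an *equilibrium* if, for every arc $a=(i,j)$,

$$x_a<u_a\ \Rightarrow\ p_j\le g_a(p_i),\qquad\qquad x_a>l_a\ \Rightarrow\ p_j\ge g_a(p_i). \tag{1.2}$$

For $g_a(t)=t+c_a$ these are the optimality conditions of the minimum cost circulation problem. Tardos (1985) solved that problem in strongly polynomial time. The same can be achieved by canceling minimum mean cycles (Goldberg and Tarjan, 1989) or arc-wise maximum mean cuts (Ervolina and McCormick, 1993). Hassin (1992) derived these rules from a common duality argument. He also showed that a third rule, which averages the surplus of a cut over its nodes, may take exponentially many iterations.

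Other tariffs describe ad valorem duties, progressive taxes, and buyers whose utility is nonlinear in money (Demange and Gale, 1985; Galichon, Samuelson and Vernet, 2022). The above algorithms then lose their basis. A cycle no longer has a sign: of two parallel arcs with tariffs $2t$ and $t+1$, either may be the cheaper. Moreover, raising the prices in a cut can violate (1.2) on the arcs inside it.

Exact algorithms have mostly been studied for the assignment case. Alaei, Jain and Malekian (2016) gave a recursion of exponential size for general utilities. For piecewise linear utilities, Arunachaleswaran, Barman and Rathi (2019) gave an approximation scheme and placed the exact problem in PPAD $\cap$ PLS. Aziz (2026) obtained a polynomial bound on the number of utility and inverse-utility queries for a class of nonlinear unit-demand markets. Fixed point methods, such as the algorithm of Fan and Kim (2026) for nonexpansive maps, give approximate solutions in a time that depends on the required accuracy.

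We show that the strong polynomiality of the circulation problem does not depend on costs being additive. The order of the prices suffices. An *operation* is one of the following:

- evaluating a tariff or its inverse, at $0$ or at a price computed earlier;
- comparing two prices;
- adding, subtracting or comparing two flow values;
- a bit operation.

**Theorem 1.1.** *Suppose that (1.1) is feasible, and let $r\in N$. There is an equilibrium with $p_r=0$, and a deterministic algorithm computes one by a number of operations polynomial in $|N|+|A|$. If the equilibrium price vectors with $p_r=0$ are bounded below, then there is a least one, and it is computed within the same bound.*

The bound is independent of the tariffs and of the flow bounds. We know of no earlier polynomial bound of this kind when both are arbitrary. For explicitly given piecewise linear tariffs and rational data, all computed numbers have polynomial length, so the algorithm is strongly polynomial in the usual sense. The degree of the polynomial is high, and we make no attempt to lower it.

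Section 2 shows that the node-wise maximum mean cut rule solves the problem once each node has a short list containing its equilibrium price. The natural lists contain one value for each path from $r$, and are exponentially long. Sections 3–5 construct lists of polynomial length. Section 6 completes the proof and applies it to markets.

## 2. The dual approach

We first pass to a transportation problem. Regard the nodes of $N$ as *sources*. For each arc $a=(i,j)$ with $l_a<u_a$ introduce a *sink* $a$ and two arcs. The arc $(i,a)$ has tariff $g_a$ and carries $x_a-l_a$. The arc $(j,a)$ has the identity as its tariff and carries $u_a-x_a$. The required net inflows are

$$b_a=u_a-l_a,\qquad b_i=\sum_{a\text{ leaves }i}l_a-\sum_{a\text{ enters }i}u_a .$$

Call the resulting bipartite graph $(V,E)$, and let $n=|V|$ and $m=|E|$. A flow $f\ge0$ on $E$ is *feasible* if its net inflow at each node $v$ is $b_v$. On setting $p_a=\min\{g_a(p_i),p_j\}$, condition (1.2) becomes

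$$p_j\le g_e(p_i),\ \text{ with equality if } f_e>0,\qquad e=(i,j)\in E. \tag{2.1}$$

An arc is *tight* if equality holds. We write $b(Z)=\sum_{v\in Z}b_v$, and note that $b(V)=0$.

**Theorem 2.1** (Gale, 1957). *A set $E'\subseteq E$ carries a feasible flow if and only if $b(M)\le0$ for every $M\subseteq V$ that no arc of $E'$ enters.*

The following comparison uses only the monotonicity of the tariffs.

**Lemma 2.2.** *Let $(f,p)$ and $(f',p')$ be equilibria for the vectors $b$ and $b'$, and let $Z=\{v\mid p'_v>p_v\}$. Then $b(Z)\le0\le b'(Z)$.*

**Proof.** If $e=(i,j)$ enters $Z$, then $p_j<p'_j\le g_e(p'_i)\le g_e(p_i)$, so $f_e=0$. If $e$ leaves $Z$, then $p'_j\le p_j\le g_e(p_i)<g_e(p'_i)$, so $f'_e=0$. □

Until Section 6 we assume that $n\ge2$, that a feasible flow exists, and that the problem is *nondegenerate*:

$$b(Z)\ne0,\qquad \emptyset\ne Z\subsetneq V. \tag{2.2}$$

The support of every feasible flow then connects all the nodes. An equilibrium $(f^*,p^*)$ with $p^*_r=0$ exists by Corollary 3.2 below, and $p^*$ is unique by Lemma 2.2.

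Suppose that we are given finite lists $P_v$ with $p^*_v\in P_v$. To *advance* $p_v$ means to replace it by the next larger member of $P_v$. A set $M$ is a *positive cut* if $b(M)>0$ and no tight arc enters $M$. Start with $p_v=\min P_v$, and repeat the first applicable step:

1. If $p_j>g_e(p_i)$ for some arc $e=(i,j)$, advance $p_i$.
2. If a positive cut exists, choose one that maximizes $b(M)/|M|$, and advance the prices of all its nodes.
3. Find a feasible flow on the tight arcs, and stop.

Step 2 is the node-wise rule of Hassin (1992), with the step lengths taken from the lists. Like the minimal overdemanded sets of Demange, Gale and Sotomayor (1986), these cuts never push a price too high.

**Theorem 2.3.** *If $p^*_v\in P_v$ for all $v$, the above algorithm finds an equilibrium in at most $\sum_v|P_v|$ iterations.*

**Proof.** We show that $p\le p^*$ throughout. It suffices to check that $p_v<p^*_v$ whenever $p_v$ is advanced. In Step 1 this follows from $g_e(p^*_i)\ge p^*_j\ge p_j>g_e(p_i)$.

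In Step 2 let $Y=\{v\in M\mid p_v=p^*_v\}$. If $e=(i,j)$ has $j\in Y$ and $f^*_e>0$, then

$$g_e(p^*_i)=p_j\le g_e(p_i)\le g_e(p^*_i).$$

Thus $e$ is tight, so that $i\in M$, and also $p_i=p^*_i$. Hence $f^*$ sends no flow into $Y$, and $b(Y)\le0$.

If a tight arc $e=(i,j)$ has $i\in Y$ and $j\in M$, then $p^*_j\le g_e(p^*_i)=p_j$, so $j\in Y$. Therefore $M\setminus Y$ is a positive cut, with $b(M\setminus Y)\ge b(M)$. The choice of $M$ forces $Y=\emptyset$.

The flow in Step 3 exists by Theorem 2.1, and it satisfies (2.1). □

An iteration requires $O(n)$ maximum flow computations, since the discrete Newton method for maximizing $b(M)/|M|$ decreases $|M|$ at each of its steps.

## 3. Approximate equilibria

To construct the lists we shall solve auxiliary problems to low accuracy in the prices, but with exact flows. The method combines a two-price auction, as in Garg and Kapoor (2006), with the path and cycle updates used for stable allocations by Baïou and Balinski (2002).

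**Lemma 3.1.** *Let $\gamma_e$, $e\in E$, be nondecreasing functions with $|\gamma_e(t)-t|\le\Delta$ for all $t$. Let $0<\eta\le1$, and prescribe $\beta_r$. In a number of steps polynomial in $n$, $m$ and $(\Delta+1)/\eta$, one can find a feasible flow $f$ and a vector $\beta$ such that, for $e=(i,j)\in E$,*

$$\beta_j\le\gamma_e(\beta_i+\eta),\qquad\qquad f_e>0\ \Rightarrow\ \beta_j\ge\gamma_e(\beta_i).$$

**Proof.** Let $R=n(\Delta+1)$. Start with $\beta_i=\beta_r-R$ at each source $i\ne r$. At a sink $j$, always set $\beta_j=\min_{e=(i,j)}\gamma_e(\beta_i+\eta)$. An arc is *firm* if it attains this minimum, and *admissible* if $\gamma_e(\beta_i)\le\beta_j$. Firm arcs are admissible.

We maintain a flow on admissible arcs that meets the demands of all the sinks. Initially it uses firm arcs. The *excess* of a source $i$ is its outflow plus $b_i$. As long as some source other than $r$ has positive excess, we proceed as follows.

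If one such source $i$ sends flow only on firm arcs, raise $\beta_i$ by $\eta$. The values at the sinks do not decrease, and all arcs with flow remain admissible.

Otherwise, fix a firm arc into each sink, and start a walk at a source $i\neq r$ of positive excess. From a source, follow a non-firm arc with positive flow. From a sink, go back along its fixed firm arc. Stop at $r$, at a source that uses only firm arcs, or when a source repeats. This gives a path or a cycle. Shift as much flow as possible from its non-firm arcs to its firm arcs, but in the case of a path no more than the excess of $i$.

Between raises, the flow on a non-firm arc never increases. Each shift empties such an arc or removes the excess of $i$. If a shift creates positive excess at another source different from $r$, a raise follows. Hence there are at most $m+n$ consecutive shifts. Note also that a source that has been raised never has negative excess.

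Suppose that $\beta_v-\beta_{v'}\ge R$ for two nodes. The sorted values of $\beta$ then have a gap longer than $\Delta+1$ between $\beta_{v'}$ and $\beta_v$. Let $Z$ be the set of nodes above the gap. No arc enters $Z$, and no admissible arc leaves it. The total excess in $Z$ is therefore $b(Z)$, which is negative by Theorem 2.1 and (2.2). The total excess outside $Z$ is positive.

It follows that no source reaches $\beta_r+R$, since otherwise we could take $v'=r$, and all sources in $Z$ would have been raised. Thus each source is raised at most $2R/\eta$ times.

At termination, suppose that a source $i\ne r$ has negative excess. Then $\beta_i=\beta_r-R$. Taking $v=r$ and $v'=i$, we obtain a source of positive excess outside $Z$, a contradiction. Hence the final flow is feasible. □

**Corollary 3.2.** *There is an equilibrium with any prescribed price at $r$.*

**Proof.** Choose an interval $[-K,K]$ containing every number obtained from the prescribed price by at most $n$ applications of the functions $g_e^{\pm1}$. Let $\gamma_e$ agree with $g_e$ on a bounded interval containing $[-K,K]$ and $g_e^{-1}([-K,K])$, and extend it continuously with slope 1.

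Apply Lemma 3.1 with $\eta\to0$. The flows have connected supports, so the vectors $\beta$ are bounded. A convergent subsequence with constant support yields an equilibrium for the tariffs $\gamma_e$. By induction along a spanning tree of the support, its prices lie in $[-K,K]$. There $\gamma_e=g_e$. □

## 4. Valid inequalities

Let $T$ be the support of $f^*$. Put $y_e=1$ for $e\in T$, and $y_e=0$ otherwise. For each arc $e$ and each end $v$ of $e$, the algorithm will keep a guess $w_{ve}(t)$ of $y_e$, to be used if $p^*_v=t$. In this section we construct an inequality that $y$ satisfies and that the guesses violate on average. Set

$$\sigma=\frac1{25m},\qquad \rho=\sigma^2,\qquad \eta=\frac{\rho}{16n},\qquad H=\frac1\eta=10^4nm^2 .$$

A *grid* $P$ consists of finite sets $P_v\subset\mathbb R$, $v\in V$, with $0\in P_r$. It *contains* $p^*$ if $p^*_v\in P_v$ for all $v$. The *cells* of $P_v$ are its points and the open intervals into which they divide $\mathbb R$.

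*Weights* on $P$ are functions $w_{ve}:\mathbb R\to[0,1]$, constant on the cells of $P_v$, one for each of the $2m$ incident pairs $(v,e)$. An *inequality* $(a,\varphi)$ on $P$ consists of a number $a$ and functions $\varphi_{ve}:\mathbb R\to[-1,1]$, also constant on cells. It is *valid* if

$$\sum_{(v,e)}y_e\,\varphi_{ve}(p^*_v)\ge a .$$

**Theorem 4.1.** *Let $w$ be rational weights on a grid $P$. For each $v$ let $\mu_v$ be a rational probability vector on the cells of $P_v$, with $\mu_r(\{0\})=1$. One can compute a grid $Q\supseteq P$, with at most $8m/\eta^2$ new points, and an inequality $(a,\varphi)$ on $Q$ such that*

$$\sum_v\sum_I\mu_v(I)\,\max_{t\in I}\sum_{e\ni v}w_{ve}(t)\varphi_{ve}(t)\le a-\eta, \tag{4.1}$$

*where $I$ ranges over the cells of $P_v$. The inequality is valid unless $Q$ contains $p^*$. The number of operations is polynomial in $n$, $m$, the size of $P$, and the binary length of $w$ and $\mu$.*

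It is essential that the bound on the number of new points does not depend on the size of $P$. The proof occupies the rest of this section. Its idea is to replace prices by their ranks in $[0,1]$, in such a way that the tariffs become known functions up to a small error.

Divide $[0,1]$ into consecutive closed intervals of lengths $\mu_v(I)$, one for each cell $I$ of $P_v$ in increasing order. Let $R_v(t)$ be the interval of the cell that contains $t$. Define a continuous function $C_{ve}$ by $C_{ve}(0)=0$, with slope $w_{ve}(t)$ on $R_v(t)$ and slope 1 outside $[0,1]$. This function is nondecreasing and 1-Lipschitz, and $s-1\le C_{ve}(s)\le s$.

A *distribution* $\nu$ is a family of probability measures $\nu_v$ on $\mathbb R$ such that $\nu_v(I)=\mu_v(I)$ for every cell $I$ of $P_v$. Its *violation* of $(a,\varphi)$ is

$$a-\sum_{(v,e)}\int w_{ve}\,\varphi_{ve}\,d\nu_v .$$

A *half-line* is one of the sets $\emptyset$, $\mathbb R$, $(-\infty,t)$ and $(-\infty,t]$. For every half-line $D$,

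$$\int_D w_{ve}\,d\nu_v=C_{ve}(\nu_v(D)). \tag{4.2}$$

If $D$ has endpoint $t$, then $\nu_v(D)$ lies in $R_v(t)$, where $C_{ve}$ is affine.

For $e=(i,j)$, we say that a half-line $D$ at $i$ and the half-line $g_e(D)$ at $j$ *correspond* to each other. Such a pair is a *test*. It defines an inequality with $a=0$, $\varphi_{ie}=1_D$, $\varphi_{je}=-1_{g_e(D)}$, and all other functions zero. Both this inequality and its negative are valid, because the arcs of $T$ are tight at $p^*$. A distribution *passes* the test if

$$\bigl|C_{ie}(\nu_i(D))-C_{je}(\nu_j(g_e(D)))\bigr|\le\eta .$$

By (4.2), a distribution that fails violates one of the two inequalities by more than $\eta$.

We generate tests in stages $h=0,\dots,H-1$. Let $K^h$ be the set of distributions that pass all tests generated before Stage $h$. Let $Q^h$ be the grid $P$ with the endpoints of these tests added. If $K^h$ is empty, we stop. Otherwise define

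$$L^h_v(D)=\min_{\nu\in K^h}\nu_v(D),\qquad U^h_v(D)=\max_{\nu\in K^h}\nu_v(D).$$

Membership in $K^h$ is a system of linear constraints on the masses of the cells of $Q^h$. Mass can be moved freely within such a cell. Therefore $L^h_v(D)$ does not change if a partly covered cell is removed from $D$, and $U^h_v(D)$ does not change if that cell is added to $D$. Both functions are computed by linear programming with rational data.

In Stage $h$, for each pair $(v,e)$ and each $k=0,\dots,H$, take

- the smallest half-line $D$ with $C_{ve}(L^h_v(D))\ge k\eta$, and
- the largest half-line $D$ with $C_{ve}(U^h_v(D))\le k\eta$,

whenever some half-line satisfies the condition. By the preceding remark these extreme half-lines exist and are unions of cells of $Q^h_v$. Each of them, together with the corresponding half-line at the other end of $e$, is a new test.

A test adds at most one point to the grid. Hence the final grid $Q$ has at most $4mH(H+1)\le8m/\eta^2$ new points.

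In the next three lemmas we assume that $K^H\ne\emptyset$. For $0\le\theta\le1$ define the *rank function*

$$F^\theta_v(t)=\frac1H\sum_{h=0}^{H-1}\Bigl[(1-\theta)\,L^h_v\bigl((-\infty,t)\bigr)+\theta\,U^h_v\bigl((-\infty,t]\bigr)\Bigr].$$

It is nondecreasing in $t$ and in $\theta$, and constant on the cells of $Q_v$. Its value lies in $R_v(t)$, and $F^\theta_r(0)=\theta$. Every $\nu\in K^H$ satisfies

$$F^0_v(t)\le\nu_v\bigl((-\infty,t)\bigr)\le\nu_v\bigl((-\infty,t]\bigr)\le F^1_v(t). \tag{4.3}$$

Although only finitely many prices have been tested, the rank functions are nearly consistent with the tariffs at every price.

**Lemma 4.2.** *Let $D$ and $D'$ be corresponding half-lines at the ends $v$ and $v'$ of an arc $e$, in either order. For $h<H$,*

$$\begin{aligned}
C_{v'e}(L^{h+1}_{v'}(D'))&\ge C_{ve}(L^h_v(D))-2\eta,\\
C_{v'e}(U^{h+1}_{v'}(D'))&\le C_{ve}(U^h_v(D))+2\eta .
\end{aligned} \tag{4.4}$$

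*Moreover, for $e=(i,j)$, all $t\in\mathbb R$ and all $\theta\in[0,1]$,*

$$\bigl|C_{ie}(F^\theta_i(t))-C_{je}(F^\theta_j(g_e(t)))\bigr|\le3\eta . \tag{4.5}$$

**Proof.** Let $k\eta$ be $C_{ve}(L^h_v(D))$ rounded down to a multiple of $\eta$. Stage $h$ tests a half-line $D_k\subseteq D$ with $C_{ve}(L^h_v(D_k))\ge k\eta$. The half-line corresponding to $D_k$ is contained in $D'$. Thus every $\nu\in K^{h+1}$ has

$$C_{v'e}(\nu_{v'}(D'))\ge C_{ve}(\nu_v(D_k))-\eta\ge(k-1)\eta .$$

This proves the first line of (4.4). The second follows in the same way by rounding up.

Average either line over $h=0,\dots,H-1$. The terms lie in $[0,1]$, so replacing $h+1$ by $h$ on the left changes the average by at most $1/H=\eta$. The functions $C$ are affine on the intervals concerned, and so commute with averaging. Using both orders of the ends, we obtain (4.5) for $\theta=0$ and $\theta=1$. The other values of $\theta$ follow by taking convex combinations. □

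We now solve an auxiliary problem in terms of ranks. For $e=(i,j)$ let

$$\gamma_e(s)=\max\{s'\mid C_{je}(s')\le C_{ie}(s)+4\eta\}.$$

Then $\gamma_e$ is nondecreasing, $C_{je}(\gamma_e(s))=C_{ie}(s)+4\eta$, and $|\gamma_e(s)-s|\le2$. Lemma 3.1 gives a feasible flow $f$ and a rational vector $\beta$, with $\beta_r=1/2$, such that

$$\begin{aligned}
C_{je}(\beta_j)&\le C_{ie}(\beta_i)+5\eta,&& e=(i,j)\in E,\\
C_{je}(\beta_j)&\ge C_{ie}(\beta_i)+4\eta,&&\text{if } f_e>0 .
\end{aligned} \tag{4.6}$$

This is the only step in the construction of the lists that uses the numbers $b_v$.

Define an inequality $(1/2,\kappa)$ on $Q$ as follows. For $e=(i,j)$ let $\kappa_{je}=0$, and let $\kappa_{ie}(t)$ be the length of the set of $\theta\in[0,1]$ for which

$$\bigl|C_{ie}(F^\theta_i(t))-C_{ie}(\beta_i)\bigr|\le\rho . \tag{4.7}$$

**Lemma 4.3.** *Every $\nu\in K^H$ violates $(1/2,\kappa)$ by more than $1/4$.*

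**Proof.** Fix $e=(i,j)$, and write $c=C_{ie}(\beta_i)$ and $c^\theta(t)=C_{ie}(F^\theta_i(t))$. The latter is affine in $\theta$. Hence, if $c^1(t)-c^0(t)\ge\sigma$, then $\kappa_{ie}(t)\le2\rho/\sigma=2\sigma$.

Let $X$ be the set of the remaining $t$ with $\kappa_{ie}(t)>0$. For $t\in X$, both $c^0(t)$ and $c^1(t)$ are within $\rho+\sigma\le2\sigma$ of $c$. For $s\le t$ in $X$, (4.2) and (4.3) give

$$\int_{[s,t]}w_{ie}\,d\nu_i\le c^1(t)-c^0(s)\le4\sigma .$$

The set $X$ is covered by an increasing sequence of such intervals. Therefore $\int w_{ie}\kappa_{ie}\,d\nu_i\le6\sigma$. The sum over all arcs is at most $6m\sigma<1/4$. □

**Lemma 4.4.** *Either $(1/2,\kappa)$ is valid, or $Q$ contains $p^*$.*

**Proof.** Let $\alpha^\theta_v=F^\theta_v(p^*_v)$. By (2.1), (4.5) and monotonicity,

$$\begin{aligned}
C_{je}(\alpha^\theta_j)&\le C_{ie}(\alpha^\theta_i)+3\eta,&& e=(i,j)\in E,\\
C_{je}(\alpha^\theta_j)&\ge C_{ie}(\alpha^\theta_i)-3\eta,&& e=(i,j)\in T .
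\end{aligned} \tag{4.8}$$

Let $Z^\theta=\{v\mid\beta_v\ge\alpha^\theta_v\}$, and suppose that $\emptyset\ne Z^\theta\ne V$. If an arc $e=(i,j)$ with $f_e>0$ left $Z^\theta$, we would have

$$C_{je}(\alpha^\theta_j)\ge C_{je}(\beta_j)\ge C_{ie}(\beta_i)+4\eta\ge C_{ie}(\alpha^\theta_i)+4\eta,$$

contrary to (4.8). Hence $b(Z^\theta)\ge0$, and by (2.2) $b(Z^\theta)>0$. Some arc $e=(i,j)\in T$ therefore enters $Z^\theta$. For this arc,

$$C_{ie}(\beta_i)\le C_{ie}(\alpha^\theta_i)\le C_{je}(\alpha^\theta_j)+3\eta\le C_{je}(\beta_j)+3\eta\le C_{ie}(\beta_i)+8\eta .$$

We conclude that whenever $\emptyset\ne Z^\theta\ne V$, some arc of $T$ satisfies (4.7) at $t=p^*_i$.

Now $r\in Z^\theta$ exactly when $\theta\le1/2$. If $\beta_v<\alpha^0_v$ for some $v$, the conclusion applies to all $\theta\le1/2$. If $\beta_v>\alpha^1_v$ for some $v$, it applies to all $\theta>1/2$. In either case, integration over $\theta$ shows that $(1/2,\kappa)$ is valid. We may thus assume that $\alpha^0\le\beta\le\alpha^1$.

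Put $d_v=\alpha^1_v-\alpha^0_v$ and $w^*_{ve}=w_{ve}(p^*_v)$, so that

$$C_{ve}(\alpha^1_v)-C_{ve}(\alpha^0_v)=w^*_{ve}d_v .$$

If $w^*_{ie}d_i\le\rho$ for some $e=(i,j)\in T$, then $\kappa_{ie}(p^*_i)=1$, and again the inequality is valid. Assume that there is no such arc. By (4.8), every $e\in T$, with ends $v$ and $v'$ in either order, then satisfies

$$|w^*_{ve}d_v-w^*_{v'e}d_{v'}|\le6\eta,\qquad w^*_{v'e}d_{v'}>\rho-6\eta\ge10n\eta . \tag{4.9}$$

We show that in this case $Q$ contains $p^*$. Define

$$J^h_v=L^h_v\bigl((-\infty,p^*_v]\bigr)-U^h_v\bigl((-\infty,p^*_v)\bigr).$$

Every $\nu\in K^h$ has $\nu_v(\{p^*_v\})\ge J^h_v$. We claim that if $v$ is at distance $h$ from $r$ in the undirected graph of $T$, then

$$J^h_v\ge(1-h/n)\,d_v .$$

This holds at $r$, where $J^0_r=d_r=1$. Let $e\in T$ join $v$ to a node $v'$ at distance $h+1$. Since $e$ is tight, the half-lines ending at $p^*_v$ correspond to those ending at $p^*_{v'}$. By (4.4), the induction hypothesis and (4.9),

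$$\begin{aligned}
w^*_{v'e}J^{h+1}_{v'}&\ge w^*_{ve}J^h_v-4\eta\\
&\ge(1-h/n)\,w^*_{v'e}d_{v'}-10\eta\\
&\ge\bigl(1-(h+1)/n\bigr)\,w^*_{v'e}d_{v'} .
\end{aligned}$$

Dividing by $w^*_{v'e}>0$ proves the claim.

The distances are less than $n$, and all $d_v$ are positive by (4.9). Thus, for each $v$ there is an $h$ such that every distribution in $K^h$ has an atom at $p^*_v$. Mass can be moved freely within an open cell, so $p^*_v$ must be a point of $Q^h_v$. □

**Proof of Theorem 4.1.** Take the two inequalities of every test, and add $(1/2,\kappa)$ if $K^H\ne\emptyset$. By Lemma 4.4, they are all valid unless $Q$ contains $p^*$. Every distribution violates one of them by at least $\eta$, either by failing a test or by Lemma 4.3.

The violations are affine functions of the masses of the cells of $Q$, and these masses range over a product of simplices. By the minimax theorem, one convex combination $(a,\varphi)$ of the inequalities is violated by at least $\eta$ by every distribution. It is found by linear programming. Placing the mass $\mu_v(I)$ at a maximizing point of $I$ gives (4.1).

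Prices are used only to evaluate the endpoints of tests and to sort them. Flow values are used only in Lemma 3.1. All other computations involve rational numbers of polynomial length. □

## 5. Constructing the lists

Inequality (4.1) holds on average over the cells, but we need it at the unknown cells that contain $p^*$. Multiplicative weights (see Arora, Hazan and Kale, 2012) provide an inequality that is violated for all choices of cells simultaneously. A perceptron-type step then brings the guesses at $p^*$ closer to $y$. This use of a direction that is good for every possible outcome is in the spirit of Blackwell (1956).

Let $\delta=\eta/(10m)$ and $B=\delta^{-3}$. Start with $w=0$, $P_r=\{0\}$, and $P_v=\emptyset$ for $v\ne r$. The algorithm executes $\delta^{-2}$ *phases*, each consisting of the following steps:

1. Set $W_v(I)=1$ for every $v\ne r$ and every cell $I$ of $P_v$.
2. Repeat for $q=1,\dots,B$, keeping $P$ and $w$ fixed. Let $\mu^q_v$ be proportional to $W_v$ for $v\neq r$, and let $\mu^q_r(\{0\})=1$. Apply Theorem 4.1 to obtain a grid and an inequality $(a^q,\varphi^q)$. Put
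$$s^q_v(I)=\max_{t\in I}\sum_{e\ni v}w_{ve}(t)\varphi^q_{ve}(t).$$
For $v\ne r$, round $s^q_v(I)/\deg(v)$ to a nearest multiple $z^q_v(I)$ of $\delta$, and multiply $W_v(I)$ by $1+\delta z^q_v(I)$.
3. Replace $P$ by the union of the $B$ grids. Let $\bar\varphi$ be the average of the $\varphi^q$, and round its values to nearest multiples of $\delta$ to obtain $\psi$. Replace $w$ by $w+\delta\psi$, truncated to $[0,1]$.

**Theorem 5.1.** *The final grid contains $p^*$ and has at most $\delta^{-7}$ points. It is computed by a number of operations polynomial in $n$ and $m$.*

**Proof.** Theorem 4.1 is applied $\delta^{-5}$ times, and each application adds at most $8m/\eta^2\le\delta^{-2}/12$ points. Thus the number of points, and the number of cells at any node, never exceed $S=\delta^{-7}$. The values of $w$ are multiples of $\delta^2$, and each $W_v(I)$ is a product of at most $B$ such multiples. This proves the bound on the number of operations.

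Consider one phase, a node $v\ne r$, and a cell $I$. Write $\mu\cdot z$ for $\sum_{I'}\mu(I')z(I')$. Since $e^{\xi-\xi^2}\le1+\xi\le e^\xi$ for $|\xi|\le1/2$, the final values of $W_v$ satisfy

$$\exp\Bigl(\delta\sum_qz^q_v(I)-\delta^2B\Bigr)\le W_v(I)\le\sum_{I'}W_v(I')\le S\exp\Bigl(\delta\sum_q\mu^q_v\cdot z^q_v\Bigr).$$

We have $\ln S\le\delta^2B$. Taking logarithms and allowing for the rounding, we obtain

$$\frac1B\sum_qs^q_v(I)\le\frac1B\sum_q\mu^q_v\cdot s^q_v+3\delta\deg(v).$$

This also holds, trivially, for $v=r$ and $I=\{0\}$. For each $v$ choose the cell that contains $p^*_v$, and sum over $v$. By (4.1),

$$\sum_{(v,e)}w_{ve}(p^*_v)\,\bar\varphi_{ve}(p^*_v)\le\bar a-\eta+6m\delta=\bar a-4m\delta, \tag{5.1}$$

where $\bar a$ is the average of the $a^q$.

Suppose that the final grid does not contain $p^*$. Then every inequality generated is valid, and so is $(\bar a,\bar\varphi)$ in every phase. Subtract (5.1), and allow $m\delta$ for the rounding of $\bar\varphi$. This gives

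$$\sum_{(v,e)}\bigl(y_e-w_{ve}(p^*_v)\bigr)\,\psi_{ve}(p^*_v)\ge3m\delta . \tag{5.2}$$

Let

$$\Phi=\sum_{(v,e)}\bigl(y_e-w_{ve}(p^*_v)\bigr)^2 .$$

Initially $\Phi\le2m$. Refining the grid does not affect $\Phi$, and truncating $w$ does not increase it. By (5.2) and $|\psi|\le1$, each phase decreases $\Phi$ by at least $6m\delta^2-2m\delta^2=4m\delta^2$. The total decrease is at least $4m$, a contradiction. □

Theorems 5.1 and 2.3 together solve every feasible nondegenerate problem.

## 6. Degenerate problems and least equilibria

It remains to remove assumption (2.2). We perturb $b$ by multiples of a small $\varepsilon>0$. Since flow values are only added, subtracted and compared, $\varepsilon$ need not be specified. A value $f^0+\varepsilon f^1$ is stored as a pair, and pairs are compared lexicographically. Any finite part of this computation agrees with the computation for all sufficiently small real $\varepsilon$, so our bounds apply to it. If $(f^0+\varepsilon f^1,p)$ is the resulting equilibrium, then $(f^0,p)$ is an equilibrium for $b$.

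**Proof of Theorem 1.1.** Treat the connected components of $(V,E)$ separately, choosing a source as the root of each component that does not contain $r$. Isolated nodes receive the price zero. In any other component, number the arcs. For the $k$-th arc $(i,j)$, add $2^k\varepsilon$ to $b_j$ and subtract it from $b_i$.

The perturbed problem is feasible. It satisfies (2.2), because every cut is crossed by an arc and a nonempty signed sum of distinct powers of 2 is nonzero. Corollary 3.2 and Theorems 5.1 and 2.3 now give the first assertion. Note that in the resulting equilibrium every node is joined to its root by a path of tight arcs.

For the second assertion we use the node-wise relaxation of Hassin (1992) as a perturbation of the whole problem:

$$b'_v=b_v-\varepsilon\quad(v\ne r),\qquad b'_r=b_r+(n-1)\varepsilon .$$

This vector satisfies (2.2). Suppose that it admits a feasible flow, and compute its equilibrium prices $p'$ with $p'_r=0$. These are also equilibrium prices for $b$. Let $p$ be any equilibrium price vector for $b$ with $p_r=0$, and let $Z=\{v\mid p'_v>p_v\}$. By Lemma 2.2,

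$$b(Z)\le0\le b(Z)-\varepsilon|Z| .$$

Hence $Z=\emptyset$, and $p'$ is the least equilibrium price vector.

Suppose instead that $b'$ admits no feasible flow. By Theorem 2.1 there is a set $M$ that no arc enters, with $b'(M)>0\ge b(M)$. Thus $r\in M$, $M\ne V$ and $b(M)=0$. No feasible flow for $b$ uses an arc between $M$ and $Z=V\setminus M$, so the two parts are feasible separately. Each component of $Z$ contains a source, since sinks have positive demand.

Fix an equilibrium on $M$ with $p_r=0$. On each component of $Z$ take an equilibrium as in the first part of the proof, with root price $-K$. All prices in $Z$ are obtained from $-K$ along simple paths of tight arcs, so they tend to $-\infty$ as $K\to\infty$. For large $K$ the arcs from $M$ to $Z$ satisfy (2.1). The equilibrium prices on $N$ are therefore not bounded below. □

We finish with the application to markets. A *transportation market* has goods $j$ with real supplies $s_j>0$, and types of buyers $k$ with real masses $d_k>0$. A buyer wants at most one unit. Her utility for good $j$ at the price $t$ is $U_{kj}(t)$, where $U_{kj}$ is a decreasing bijection of $\mathbb R$. Buying nothing has utility zero. Nonnegative prices are *competitive* if each type can be divided among its best options so that no supply is exceeded and every good with a positive price is sold out.

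**Corollary 6.1.** *The minimum competitive prices of a transportation market, and a corresponding allocation, can be computed exactly by a number of operations polynomial in the numbers of goods and types. An evaluation of a utility function or of its inverse counts as one operation.*

**Proof.** Take a root $r$ and a node for each good and each type. Fix the flow on $(r,j)$ at $s_j$, and the flow on $(k,r)$ at $d_k$. Add the arcs $(j,k)$, $(j,r)$ and $(r,k)$, with lower bound zero and an upper bound greater than $\sum_js_j+\sum_kd_k$. The tariff of $(j,k)$ is $-U_{kj}$. All other tariffs are the identity.

With $p_r=0$, condition (1.2) says that the prices $p_j$ are competitive, that the flow is a corresponding allocation, and that $-p_k$ is the utility of type $k$. These vectors are bounded below, since $p_j\ge0$ and $-p_k\le\max\{0,\max_jU_{kj}(0)\}$. Theorem 1.1 applies. □
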